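# Monte Carlo Chi-Squared Tests Are Differentially Private Without Noise: Goodness of Fit and Independence Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A private Monte Carlo chi-squared test is randomized twice. It adds noise to the counts to protect individuals, and it simulates tables to find a critical value. We ask whether the noise can be left out.

It can. Consider the classical goodness of fit test that rejects when fewer than $h$ of $k$ simulated statistics reach the observed one, where $\log(1/\delta)\le h\le k/2$. We prove that it is $(\epsilon,\delta)$-differentially private once the smallest expected count exceeds a constant times $h\log(ek/h)\log(1/\delta)/\epsilon^2$. Under mild side conditions this order is also necessary, for every null hypothesis. The constants do not depend on the number of cells. The guarantee covers the sequential Monte Carlo p-value, and for a fixed null with at least three cells we find the exact limiting privacy curve.

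For independence testing, a minimum-count rule applied to the simulated tables gives a noise-free test that is private on all tables and has finite-sample significance. The main tool is a dimension-free bound on the sensitivity of exact chi-squared p-values.

## 1 Introduction

Chi-squared tests are routinely applied to counts of people, and a published result may reveal something about a person who was counted. Differential privacy (Dwork et al., 2006) limits such disclosure. It is normally obtained by perturbing the counts or the statistic. Gaboardi, Lim, Rogers and Vadhan (2016) showed that this perturbation must be taken into account when significance is assessed. Their tests `MCGOF` and `MCIndep` add noise to each cell and compare the noisy statistic with $k$ simulated copies of it.

The privacy analysis of these tests uses only the noise and treats the simulation as post-processing. Yet a simulated critical value is itself random, and an observer who does not see the simulations cannot know where it fell. If its fluctuation is much larger than the effect of one record, the test might remain private with the noise removed. What remains is the classical Monte Carlo test (Barnard, 1963; Hope, 1968).

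To decide the question we must control the exact, discrete null distribution on very short intervals. If $m$ is the smallest expected count, one record moves the square root of the statistic by about $1/\sqrt m$. We need the null probability of an interval of that length, relative to the tail beyond it. We determine this quantity up to absolute constants, for any number of cells and for tails as small as $e^{-cm}$.

### 1.1 Contributions

The results are stated in terms of

$$m^*=\frac{h\,\log(ek/h)\,\log(1/\delta)}{\epsilon^2}.\tag{1}$$

For a test at level $\alpha$, we have $h\approx\alpha k$.

For goodness of fit, we show that the classical test is private when $m\ge Cm^*$ (Theorem 5.5). So is the sequential p-value of Besag and Clifford (1991), provided values of $1/2$ or more are reported as $1$. Since $k$ enters (1) only through a logarithm, very small p-values can be released. Conversely, under mild side conditions, privacy of the decision alone forces $m\ge cm^*$ (Theorem 5.6). For a fixed null with at least three cells and $k$ proportional to the sample size, the decision has in the limit the privacy curve of a Gaussian mechanism, whose parameter we compute (Theorem 5.7).

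For independence, the expected counts depend on the data and may be small. `MCIndep` checks the rule of thumb on minimum counts for its simulated tables. We show that a version of this check, with threshold $Cm^*$, makes the noise-free test private on every table, with no public margins (Theorem 6.4).

Both privacy guarantees rest on one estimate (Theorem 5.2). If $\pi$ is the exact p-value, then $\sqrt{\log(e/\pi)}$ has sensitivity $O(1/\sqrt m)$ throughout the range $e^{-cm}\le\pi\le0.99$.

## 2 Related Work

Existing private chi-squared tests perturb the counts (Wang, Lee and Kifer, 2015; Gaboardi et al., 2016; Kifer and Rogers, 2017), the statistic (Uhler, Slavković and Fienberg, 2013), or a distance associated with the rejection boundary (Kakizaki, Fukuchi and Sakuma, 2017). The closest work on resampling is that of Kim and Schrab (2023). They add noise to the original and permuted statistics, and their guarantee holds for each fixed choice of permutations. We use the randomness of the resampling itself. In Section 6 we borrow their device of applying one permutation to two neighboring datasets.

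Earlier sensitivity calculations for p-values were discouraging. Uhler et al. found the sensitivity $e^{-2/3}$ for $3\times2$ case-control tables, and they also considered truncating large p-values. A recent study of Fisher's randomization test finds a sensitivity of at least $1/2$ (arXiv:2511.20884). These are worst cases over tables that may have very small margins. We quantify how the sensitivity falls as the expected counts grow.

Other algorithms are known to be private through their own randomness. Examples are the Johnson–Lindenstrauss transform (Blocki et al., 2012), posterior sampling (Wang, Fienberg and Smola, 2015) and multinomial data synthesis (Machanavajjhala et al., 2008). Lemma 6.3 is in the spirit of the last of these. We know of no such result for Monte Carlo tests.

For a fixed null, interval probabilities can be estimated from Esseen (1945), and in the moderate deviation range from Fang, Liu and Shao (2021). Their constants depend on the dimension. Gaunt, Pickett and Reinert (2017) bound the error of the chi-squared approximation in terms of the smallest expected count, but their Kolmogorov bound is too large for our intervals. We do not approximate the distribution. Instead we use exchangeable pairs (Stein, 1986), adapting their use for anti-concentration (Chen, Goldstein and Shao, 2011) and for tail bounds (Chatterjee, 2007).

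## 3 Differential Privacy Preliminaries

A dataset consists of $n$ records, where $n$ is public, and is summarized by its table of counts $x$. Two datasets, and their tables, are *neighbors* if they differ in one record.

**Definition 3.1** (Dwork et al., 2006). A randomized algorithm $M$ is $(\epsilon,\delta)$-differentially private if, for all neighbors $x,x'$ and all events $E$,
$$\Pr[M(x)\in E]\le e^\epsilon\Pr[M(x')\in E]+\delta .$$

Any function of a private output is private with the same parameters. Iterating the definition gives, for tables that differ in $J$ records,
$$\Pr[M(x)\in E]\le e^{J\epsilon}\big(\Pr[M(x')\in E]+\delta/\epsilon\big).\tag{2}$$

The probabilities are over the algorithm's coins, and nothing is assumed about how the data arose. Here the coins are the simulated tables, which must be fresh and kept secret.

Throughout, $0<\epsilon\le1$, $0<\delta\le1/6$ and $\ell=\log(1/\delta)$. The letters $c,C$ denote positive absolute constants that may change between uses. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if this holds in both directions.

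We use the following standard bounds for a sum $Z$ of independent Bernoulli variables with mean $\mu$:

- $\Pr[Z\ge(1+v)\mu]\le e^{-v\mu/3}$ for $v\ge1$.
- $\Pr[Z\le(1-v)\mu]\le e^{-v^2\mu/2}$ for $0<v<1$.
- $\Pr[Z\ge h]\le e^{-v^2h/2}$ if $\mu\le(1-v)h$ and $0<v<1$.
- $\max_j\Pr[Z=j]\lesssim(\operatorname{Var}Z)^{-1/2}$.

## 4 Hypothesis Testing Preliminaries

A Monte Carlo test repeats a simulation independently and records whether each result is an *exceedance*. Usually this means that the simulated statistic is at least the observed one. Write $\pi(x)$ for the probability of an exceedance on input $x$. We use the sequential procedure of Besag and Clifford (1991), with large values censored.

> **Algorithm 1: Monte Carlo p-value**, with integer parameters $1\le h\le k/2$.
>
> 1. Simulate until there have been $h$ exceedances or $k$ simulations. Let $N$ be the number of simulations and $K$ the number of exceedances.
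> 2. Set $\hat p=h/N$ if $K=h$, and $\hat p=(K+1)/(k+1)$ otherwise.
> 3. Return $\hat p$ if $\hat p<1/2$, and return $1$ otherwise.

For $j\le h$, the output is at most $j/(k+1)$ exactly when fewer than $j$ of $k$ simulations are exceedances. Taking $j=\lfloor\alpha(k+1)\rfloor$ gives the usual test at level $\alpha$, which is the rule used in `MCGOF`. By *the decision* we mean this test with $j=h$.

Define
$$\Lambda(s)=\sqrt{\log(e/s)},\qquad \psi(s)=s\Lambda(s),\qquad \Lambda_\eta(s)=\Lambda\big(\min\{\max\{s,\eta\},0.99\}\big).$$
With $\psi(0)=0$, the function $\psi$ is increasing and concave on $[0,1]$, and $\Lambda'=-1/(2\psi)$.

**Definition 4.1.** The function $\pi$ is *$(\gamma,\eta)$-stable* if $|\Lambda_\eta(\pi(x))-\Lambda_\eta(\pi(x'))|\le\gamma$ for all neighbors $x,x'$.

**Lemma 4.2.** There is an absolute constant $c>0$ with the following property. Let $\ell\le h\le k/2$, and let $\pi$ be $(\gamma,\eta)$-stable with $\gamma^2m^*\le c$ and $\eta\le\delta^2/k$. Then Algorithm 1 is $(\epsilon,\delta)$-differentially private.

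*Proof.* Clamping $\pi(x)$ to $[\eta,0.99]$ changes the output law by at most $\delta^2$ in total variation. At the lower end the change is at most $k\eta$. At the upper end, each of the two outputs equals $1$ except with probability at most
$$\Pr[\mathrm{Bin}(2h,0.01)>h]\le0.04^h\le\delta^2.$$

Let $s,s'$ be the clamped values at two neighbors. Since $\gamma\le1\le\Lambda(s)$,
$$|\log(s/s')|=|\Lambda(s)^2-\Lambda(s')^2|\le\xi:=3\gamma\Lambda(s).$$
Let $L$ be the log-likelihood ratio of one exceedance indicator under $s$ against $s'$, and take expectations under $s$. On an exceedance $|L|\le\xi$. Otherwise $|L|\le100|s-s'|\le100\xi\max\{s,s'\}$, and $\max\{s,s'\}\le\min\{1,se^\xi\}$.

For $\theta\ge1$, Taylor's theorem gives $e^{\theta L}+\theta e^{-L}-1-\theta\le\theta^2L^2e^{\theta|L|}$. As $\mathbb Ee^{-L}=1$,
$$\mathbb Ee^{\theta L}-1\lesssim s\,\theta^2\xi^2e^{101\theta\xi}.$$
Take $\theta=3\ell/\epsilon$ and put $\rho=\Lambda(s)/\Lambda(h/k)$. The hypothesis gives $\theta\xi\le9\rho\sqrt{c\ell/h}$. So for small $c$,
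$$\log\mathbb Ee^{\theta L}\le Cc\,(\ell/h)\,s\rho^2e^\rho,$$
with $C$ independent of $c$.

Let $k'=\min\{k,\lceil8h/s\rceil\}$. Under $s$, the algorithm stops by time $k'$ except with probability $e^{-3h}\le\delta^2$. We always have $k's\le9h$. If $\rho>1$, we also have
$$k's\le ks=he^{-(\rho^2-1)\Lambda(h/k)^2}\le he^{1-\rho^2}.$$
Hence $k's\rho^2e^\rho\lesssim h$, and $(\mathbb Ee^{\theta L})^{k'}\le e^\ell$ if $c$ is small enough. By Markov's inequality, the log-likelihood ratio of the first $k'$ indicators exceeds $\epsilon$ with probability at most $e^{\ell-\theta\epsilon}=\delta^2$.

The clamped algorithm is therefore $(\epsilon,2\delta^2)$-private. Removing the clamp adds $(1+e^\epsilon)\delta^2$, for a total of at most $6\delta^2\le\delta$. ∎

## 5 Goodness of Fit Test

We test $H_0:p=p^0$ for a multinomial table with $d\ge2$ cells. Put $m_i=np_i^0>0$ and
$$Q(x)=\sum_i\frac{(x_i-m_i)^2}{m_i},\qquad T(x)=\sqrt{Q(x)}.$$

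> **Algorithm 2: `SimGOF`.** Run Algorithm 1. Each simulation draws $X\sim\mathrm{Multinomial}(n,p^0)$ and is an exceedance if $Q(X)\ge Q(x)$.

Its decision is that of `MCGOF` with the noise set to zero, and $\pi(x)$ is the exact p-value.

### 5.1 Sensitivity of the Exact p-Value

We isolate the properties of the null distribution that the proof uses, so that it also applies in Section 6. For a random table $X$ with $d$ cells and means $m_i$, write
$$y_i=X_i/m_i-1,\qquad Q=\sum_im_iy_i^2,\qquad T=\sqrt Q,\qquad \|D\|^2=\sum_iD_i^2/m_i .$$

**Definition 5.1.** Let $\nu\ge\max\{1,d/4\}$. The table $X$ is *$(m,\nu)$-regular* if all $m_i\ge m$ and the following hold.

1. Each $X_i$ is distributed as a sum of independent Bernoulli variables, and $\operatorname{Var}X_i\ge m_i/4$ for some $i$.
2. There is an exchangeable pair $(X,X')$ such that $D=X'-X$ has at most four nonzero entries, each equal to $\pm1$. For some $\lambda>0$, the operator $\mathcal E=\lambda\,\mathbb E[\,\cdot\mid X]$ satisfies
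$$\mathcal ED_i=m_i-X_i,\tag{3}$$
$$\mathcal E\|D\|^2=2\nu+\sum_iw_iy_i+2\beta Q,\tag{4}$$
$$Q\le\mathcal E(y\cdot D)^2\le4\sum_i(m_i+X_i)y_i^2,\tag{5}$$
where $|w_i|\le1$ and $0\le\beta\le1/2$ are nonrandom.

**Theorem 5.2.** There are positive absolute constants $m_0,c_0,c_1,c,C$ with the following property. Let $X$ be $(m,\nu)$-regular with $m\ge m_0$. Put $S(t)=\Pr[T\ge t]$, $t_0=c_0\sqrt\nu$ and $\Delta=2/\sqrt m$. Then:

- **(a)** $S(3t_0)>0.99$.
- **(b)** $S(t)-S(t+\Delta)\le C\Delta\,\psi(S(t))+e^{-c_1m}$ for all $t\ge2t_0$.
- **(c)** $\Lambda(S(t+3\Delta))-\Lambda(S(t))\ge c\Delta$ whenever $S(t)\le0.99$ and $S(t+3\Delta)\ge e^{-c_1m}$.

*Proof.* The constant $m_0$ is chosen last, so $\Delta$ is small compared with all other constants.

**Step 1: an identity.** Let $Q',T'$ be the statistics of $X'$. Then
$$Q'-Q=2y\cdot D+\|D\|^2,\qquad |T'-T|\le\|D\|\le\Delta.$$
Put $\tau^2=\nu/(1-\beta)\in[\nu,2\nu]$ and
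$$F=Q'-Q+\sum_iw_iD_i/m_i .$$
This variable changes sign when $X$ and $X'$ are exchanged, and $|F-(Q'-Q)|\le\|D\|^2$. By (3) and (4), $\mathcal EF=-2(1-\beta)(Q-\tau^2)$. Hence $\mathbb EQ=\tau^2$, and for every function $g$,
$$4(1-\beta)\,\mathbb E[(Q-\tau^2)g(Q)]=\mathbb E\,\mathcal E\big[F\,(g(Q')-g(Q))\big].\tag{6}$$

Let $W=\sum_im_iy_i^3\mathbf 1\{y_i>1\}$ and $\zeta=e^{-m/4}$. Since $\Pr[y_i\ge v]\le e^{-m_iv/3}$ for $v\ge1$,
$$\mathbb EW\lesssim\sum_im_ie^{-m_i/3}\lesssim\nu\zeta.$$
The right side of (5) is at most $12Q+4W$. Also $|\sum_iw_iy_i|\le T\sqrt{d/m}$, so (4) gives $\mathcal E\|D\|^4\lesssim\Delta^2(Q+\nu)$. Using $(2A+B)^2\ge2A^2-B^2$ and the Cauchy–Schwarz inequality, we obtain
$$2Q-C\Delta^2(Q+\nu)\le\mathcal E(Q'-Q)^2\lesssim Q+\nu+W,\tag{7}$$
$$\mathcal E\big[\|D\|^2|Q'-Q|\big]\lesssim\Delta\,(Q+\nu+W).\tag{8}$$
Taking $g(q)=q$ in (6) now gives $\operatorname{Var}Q\lesssim\nu$. Therefore
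$$\mathbb E(T-\tau)^2\le\operatorname{Var}Q/\tau^2\lesssim1.\tag{9}$$

**Step 2: proof of (a).** Take $c_0\le1/6$. If $\nu$ exceeds a large absolute constant $\nu_0$, then (a) follows from (9) and Chebyshev's inequality. Otherwise, use the cell with $\operatorname{Var}X_i\ge m_i/4$. Since $T\ge|X_i-m_i|/\sqrt{m_i}$, the bound on atoms in Section 3 gives
$$\Pr[T<3t_0]\lesssim c_0\sqrt{\nu_0}+m^{-1/2}.$$
This is below $0.01$ for small $c_0$ and large $m$. We now fix $c_0$.

**Step 3: short intervals.** For $t>0$ define
$$f(t)=t^{-1}\operatorname{Cov}\big(Q,\mathbf 1\{T\ge t\}\big)\ge0.$$
This function will play the role of a density for $T$. Let $t_0\le t_1<t_2\le t_1+1$, and let $g$ clamp its argument to $[t_1^2,t_2^2]$. Then
$$\mathbb E[(Q-\tau^2)g(Q)]=\int_{t_1}^{t_2}2t^2f(t)\,dt\asymp t_1^2\int_{t_1}^{t_2}f .$$
The difference $g(Q')-g(Q)$ lies between $0$ and $Q'-Q$. It vanishes unless $t_1-\Delta<T<t_2+\Delta$, and on that event $Q+\nu\lesssim t_1^2$. It equals $Q'-Q$ when $t_1+\Delta\le T\le t_2-\Delta$, and there (7) gives $\mathcal E(Q'-Q)^2\ge t_1^2$. Finally, $\mathbb EW\lesssim t_1^2\zeta$. So (6)–(8) yield
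$$\int_{t_1}^{t_2}f\le C_1\big(S(t_1-\Delta)-S(t_2+\Delta)+\zeta\big),\tag{10}$$
$$S(t_1+\Delta)-S(t_2-\Delta)\lesssim\int_{t_1}^{t_2}f+\Delta\big(S(t_1-\Delta)+\zeta\big),\tag{11}$$
where $C_1$ is an absolute constant.

**Step 4: an upper bound on increments.** Write $\tilde S=S+\zeta$ and $u(t)=1+(t-\tau)_+$. For $t\ge t_0$, inequality (10) supplies $t^*\in[t+1,t+2]$ with $f(t^*)\lesssim\tilde S(t)$. By the definition of $f$,
$$tf(t)\le t^*f(t^*)+\big((t+2)^2-\tau^2\big)_+S(t).$$
Thus $f(t)\lesssim u(t)\tilde S(t)$. Applying (11) on $[t-\Delta,t+2\Delta]$ gives
$$\tilde S(t)-\tilde S(t+\Delta)\le C\Delta u(t)\,\tilde S(t-2\Delta)\qquad(t\ge2t_0).$$

Put $t_{\max}=\tau+c_2\sqrt m$, with $c_2\le1$ so small that $C\Delta u(t)\le1/8$ for $t\le t_{\max}$. We claim that $\tilde S(t+\Delta)\ge\tilde S(t)/2$ for all $t\le t_{\max}$. For $t\le2t_0$ this follows from (a). If it holds at $t-2\Delta$ and $t-\Delta$, then $\tilde S(t-2\Delta)\le4\tilde S(t)$, and the last display proves it at $t$. By induction,
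$$\tilde S(t)-\tilde S(t+\Delta)\le\min\{\tfrac12,\,C\Delta u(t)\}\,\tilde S(t)\qquad(2t_0\le t\le t_{\max}),\tag{12}$$
with $C$ independent of $c_2$.

**Step 5: two-sided tail bounds.** By (a) and (9), $S\ge1/2$ at the point $\max\{2t_0,\tau-C\}$. Starting there, we pass any given $t\le t_{\max}$ in $O(u(t)/\Delta)$ steps of length $\Delta$. Iterating (12) gives $\tilde S(t)\ge e^{-Cu(t)^2}$. Decrease $c_2$ so that this lower bound is at least $e^{-m/8}$. Then
$$\zeta\le\Delta^2S(t)\quad\text{and}\quad\Lambda(S(t))\lesssim u(t)\qquad(t\le t_{\max}).\tag{13}$$

For the other direction, the definition of $f$ gives
$$f(t)\ge(t-\tau)S(t)\qquad(t\ge\tau).\tag{14}$$
Let $2C_1\le v\le\sqrt m$, $t\ge\tau+v$ and $b=2C_1/v$. Applying (10) and (14) on $[t+\Delta,t+\Delta+b]$ gives
$$S(t+\Delta+b)\le\tfrac12\big(S(t)+\zeta\big).$$
Since $\Delta+b\lesssim1/v$, iteration yields $S(\tau+2v)\le2^{-\lfloor cv^2\rfloor}+\zeta$. It follows that $S(t)\lesssim e^{-cu(t)^2}$ for all $t\le t_{\max}$. Together with (13),
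$$\Lambda(S(t))\asymp u(t)\qquad(t\le t_{\max}).\tag{15}$$
We may also fix $c_1>0$ with $S(t_{\max})<e^{-c_1m}$.

**Step 6: proof of (b) and (c).** For $t\le t_{\max}$, part (b) follows from (12), (13) and (15). For larger $t$, its left side is at most $S(t_{\max})$.

For (c), we first show that
$$f(t)\gtrsim\psi(S(t))\quad\text{if }t\le t_{\max}\text{ and }S(t)\le0.99.\tag{16}$$
When $t\ge\tau+1$, this follows from (14) and (15). When $t<\tau+1$, take independent copies $T_1,T_2$ of $T$. By (13),
$$tf(t)=\mathbb E\big[(T_1^2-T_2^2)\mathbf 1\{T_2<t\le T_1\}\big]\ge(2\tau+3)\,S(\tau+2)\cdot0.01\gtrsim\tau.$$
So $f(t)\gtrsim1$, which proves (16).

Under the hypotheses of (c), we have $3t_0<t<t+3\Delta<t_{\max}$. By (12) and (13), $S(t+2\Delta)\gtrsim S(t)$. Apply (10) and (16) on $[t+\Delta,t+2\Delta]$, and absorb $\zeta$ using (13). This gives
$$S(t)-S(t+3\Delta)\gtrsim\Delta\,\psi(S(t)).$$
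Since $-\Lambda'=1/(2\psi)$ and $\psi$ is increasing, (c) follows. ∎

**Corollary 5.3.** There is an absolute constant $c_*\in(0,1/4]$ such that the following holds for all $m$ above an absolute constant. Let $S$ be a mixture of the constant function $1$ and of functions $t\mapsto\Pr[T\ge t]$ for $(m,\nu)$-regular tables with the same $\nu$. Then, with $\eta=e^{-c_*m}$,
$$0\le\Lambda_\eta(S(t+\Delta))-\Lambda_\eta(S(t))\lesssim\Delta\qquad\text{for all real }t.$$

*Proof.* The mixture satisfies (a), and it satisfies (b) because $\psi$ is concave. If $t<2t_0$ or $S(t)\le\eta$, both values are clamped to the same point. Otherwise, for $c_*\le c_1/2$ and large $m$, we have $e^{-c_1m}\le\Delta\,\psi(S(t))$. Hence
$$S(t)-S(t+\Delta)\le C\Delta\,\psi(S(t)).$$
This is at most $S(t)/2$ for small $c_*$, because $\Delta\Lambda(S(t))\le2\sqrt{c_*+1/m}$. The increase in $\Lambda$ is therefore at most $C\Delta\,\psi(S(t))/(2\psi(S(t)/2))\le C\Delta$. Clamping cannot enlarge it. ∎

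**Lemma 5.4.** A multinomial table with all $m_i\ge m$ is $(m,d-1)$-regular.

*Proof.* The cells are binomial, and one of them has $p_i^0\le1/2$. Form $X'$ by redrawing a uniformly chosen record, and take $\lambda=n$. Given $X$, we have $D=e_J-e_I$ with independent $I\sim X/n$ and $J\sim p^0$. This gives (3).

Next, $\mathcal ED_i^2=X_i+m_i-2p_i^0X_i$, which gives (4) with $w_i=1$ and $\beta=0$. Finally, $y_J$ has conditional mean zero, so $\mathcal E(y\cdot D)^2=\sum_i(m_i+X_i)y_i^2$. This gives (5). ∎

### 5.2 Monte Carlo Test: `SimGOF`

For the rest of this section, $m=\min_inp_i^0$.

**Theorem 5.5.** Let $\ell\le h\le k/2$. If $m\ge Cm^*$, then the p-value returned by `SimGOF` is $(\epsilon,\delta)$-differentially private.

*Proof.* Neighbors satisfy $|T(x)-T(x')|\le\Delta$, and $\pi(x)=S(T(x))$. By Corollary 5.3 and Lemma 5.4, $\pi$ is $(O(1/\sqrt m),e^{-c_*m})$-stable. Moreover,
$$\log(k/\delta^2)\le h+\log(k/h)+2\ell\lesssim m^*.$$
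So Lemma 4.2 applies when $C$ is large. ∎

A test with fewer than $\ell$ allowed exceedances is covered too, provided $k\ge2\lceil\ell\rceil$. It is a function of the output for $h=\lceil\ell\rceil$.

The next theorem shows that no factor in $m^*$ can be removed, whatever the null hypothesis. Its condition on $m$ says only that the level of the test is not exponentially small in $m$.

**Theorem 5.6.** There are positive absolute constants $c,C,\delta_0$ such that the following holds. Suppose that $\ell\le h\le k/2$, $\delta\le\min\{\delta_0,\epsilon^2\}$ and $m\ge C\log(ek/h)$. If the decision of `SimGOF` is $(\epsilon,\delta)$-differentially private, then $m\ge cm^*$.

*Proof.* We construct a path of neighboring tables along which $T$ grows as fast as possible, up to a constant. Label the cells so that $m_1=m$. Start from a table with $x_1=\lceil m\rceil$ and $|x_i-m_i|<1$ for all $i$. Repeatedly move one record into cell $1$ from a cell $i\ne1$ with the largest $y_i=x_i/m_i-1$. Stop when $x_1=n$.

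The $m_i$-weighted mean of the $y_i$ over $i\ne1$ is $\bar y=-my_1/(n-m)$. It is nonpositive and decreases along the path. By induction, $\bar y-1/m_i\le y_i\le1/m_i$ for $i\ne1$. Since $n\ge2m$, this gives
$$Q\le3my_1^2+2d/m.$$
When $T\ge3t_0$, the last term is at most $Q/2$, so $y_1\ge T/\sqrt{6m}$. The next move increases $Q$ by
$$2(y_1-y_i)+1/m+1/m_i\ge2y_1.$$
It therefore increases $T$ by at least $2y_1/(2T+\Delta)\gtrsim\Delta$.

The first table has $T\le\sqrt{d/m}\le3t_0$, so $\pi>0.99$ there. The last table maximizes the strictly convex function $Q$. All maximizers are vertices with null probability $(m/n)^n$, so $\pi\le d^{1-n}\le2^{-m}$ at the last table.

Put $v=\frac12\sqrt{\ell/h}$, $s_1=h/k$ and $s_2=(1-v)s_1$. The condition on $m$ ensures that $s_2\ge\max\{e^{-c_1m},2^{-m}\}$. Let $x$ be the last table on the path with $\pi\ge s_1$, and let $x'$ be the first later table with $\pi\le s_2$.

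The tables strictly between them have $s_2<\pi<s_1$, and hence $T>3t_0$. By Theorem 5.2(c), their values of $T$ lie in an interval of length at most
$$C\big(\Lambda(s_2)-\Lambda(s_1)\big)+3\Delta\lesssim v/\Lambda(h/k)+\Delta.$$
So the number $J$ of moves from $x$ to $x'$ satisfies
$$J\lesssim1+\sqrt{\frac{m\ell}{h\log(ek/h)}}.\tag{17}$$

On $x$, the test fails to reject with probability at least $1/2$, since $h$ is a median of $\mathrm{Bin}(k,h/k)$. On $x'$, it does so with probability at most $e^{-v^2h/2}=\delta^{1/8}$. By (2) and $\delta/\epsilon\le\sqrt\delta$,
$$\tfrac12\le2e^{J\epsilon}\delta^{1/8}.$$
For small $\delta_0$, this gives $J\ge\ell/(16\epsilon)$, and the term $1$ in (17) can be absorbed. Rearranging gives $m\gtrsim m^*$. ∎

*Remark.* Pure privacy is impossible, since a table that minimizes $Q$ is never rejected. The censoring in Algorithm 1 is also needed for small $\delta$. Take $p^0=(1/2,1/2)$ and $n$ even. The uncensored $\hat p$ always equals $1$ on the balanced table. On a neighbor it is below $1$ with probability at least $\binom n{n/2}2^{-n}\asymp n^{-1/2}$.

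### 5.3 Asymptotic Approach: The Exact Privacy Curve

For a fixed null, the constants can be identified. Let $\varphi_{d-1}$ be the density of $\sqrt{\chi^2_{d-1}}$, let $t_\alpha$ be its upper $\alpha$-quantile, and let $\Phi$ be the standard normal distribution function.

We use the following theorem of Esseen (1945, Chapter VII, Theorem 1). For i.i.d. centered vectors in $\mathbb R^\nu$ with identity covariance and finite fourth moment, the distribution function of the norm of the normalized sum is uniformly within $O(n^{-\nu/(\nu+1)})$ of its Gaussian limit. For fixed $p^0$ and $d\ge3$, this gives
$$\sup_{t\ge0}\big|S(t)-\Pr[\chi^2_{d-1}\ge t^2]\big|=o(n^{-1/2}).\tag{18}$$

**Theorem 5.7.** Fix $d\ge3$, $0<\alpha<1/2$, $\epsilon$, and $p^0$ with $0<p_1^0\le p_2^0\le\dots\le p_d^0$. Let $k/n\to\kappa\in(0,\infty)$ and $h=\lfloor\alpha(k+1)\rfloor$. The least $\delta$ for which the decision of `SimGOF` is $(\epsilon,\delta)$-private converges to
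$$\Phi\Big(\frac\mu2-\frac\epsilon\mu\Big)-e^\epsilon\,\Phi\Big(-\frac\mu2-\frac\epsilon\mu\Big),\qquad \mu^2=\kappa\Big(\frac1{p_1^0}+\frac1{p_2^0}\Big)\frac{\varphi_{d-1}(t_\alpha)^2}{\alpha(1-\alpha)}.$$

This is the privacy curve of a Gaussian mechanism whose sensitivity is $\mu$ standard deviations (Balle and Wang, 2018).

*Proof.* Use the inner product $\langle v,w\rangle=\sum_iv_iw_i/p_i^0$ and its norm $|\cdot|$, so that $\sqrt n\,T(x)=|x-np^0|$. The rejection probability is $\Pr[U_{(h)}>\pi(x)]$, where $U_{(h)}$ is the $h$th smallest of $k$ independent uniform variables.

The variable $\sqrt k(U_{(h)}-\alpha)$ converges in law to $N(0,\alpha(1-\alpha))$. By (18), the rejection probability is therefore
$$\Phi\big(A(|x-np^0|-\sqrt n\,t_\alpha)\big)+o(1),\qquad A=\frac{\sqrt\kappa\,\varphi_{d-1}(t_\alpha)}{\sqrt{\alpha(1-\alpha)}}.$$
This holds uniformly when the argument of $\Phi$ is bounded, and hence uniformly in $x$ by monotonicity.

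Put $v=e_1-e_2$. One record changes the argument of $\Phi$ by at most $A|v|=\mu$. Considering both possible outputs, the upper limit of the least $\delta$ is at most
$$\sup_z\big\{\Phi(z+\mu)-e^\epsilon\Phi(z)\big\}.$$
The supremum is attained at $z=-\epsilon/\mu-\mu/2$ and has the stated value.

It remains to realize this $z$ by neighboring tables. Put $r_n=\sqrt n\,t_\alpha+z/A$ and fix $\xi>0$. By Dirichlet's approximation theorem, some integer combination $w$ of $v$ and $e_1-e_3$ is not parallel to $v$ and satisfies $0\le\langle v,w\rangle\le\xi$. Choose a table $x^0=np^0+j_0v+O(1)$, with $j_0>0$, such that
$$r_n-O(1)\le|x^0-np^0|\le r_n.$$

For $0\le j\le n^{1/3}$, the direction of $x^0+jw-np^0$ tends uniformly to that of $v$. Each step in $j$ therefore increases its norm by at most $\xi/|v|+o(1)$. Over the whole range, the squared norm increases by at least $(|w|^2-o(1))n^{2/3}$, which is much larger than $\sqrt n$. So the norm crosses $r_n$.

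At the first crossing we obtain a table $x$ with $|x-np^0|$ within $\xi/|v|+o(1)$ of $r_n$. At its neighbor $x+v$, the norm is larger by $|v|-o(1)$. Letting $n\to\infty$ and then $\xi\to0$ gives the matching lower limit. ∎

For four equally likely cells and $\alpha=0.05$, the formula gives $\mu\approx1.63\sqrt{k/n}$. At the ratio given by $k=2000$ and $n=10^5$, the limiting curve has $\delta<10^{-6}$ at $\epsilon=1$. This evaluates the limit and is not a finite-sample guarantee.

## 6 Independence Testing

Now let $x$ be an $r_1\times r_2$ table, with $r_1,r_2\ge2$. Write $a_i=x_{i\cdot}/n$ and $b_j=x_{\cdot j}/n$. The *fitted counts* are $m_{ij}=na_ib_j$, and
$$\hat Q(x)=\sum_{i,j}\frac{(x_{ij}-m_{ij})^2}{m_{ij}},\qquad\hat T=\sqrt{\hat Q}.$$
Let $x^\sigma$ be the table obtained by applying a permutation $\sigma$ to the column labels of the $n$ records.

The ordinary permutation test is not private. The table $\mathrm{diag}(n-1,1)$ has permutation p-value $1/n$, while its neighbor $\mathrm{diag}(n,0)$ is never rejected. A deterministic minimum-count rule on the observed table does not help, because one record can decide whether the rule is met.

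We therefore apply the rule only to simulated tables. In this section $m$ is a public parameter, and a table is *adequate* if all its fitted counts are at least $m$.

> **Algorithm 3: `SimIndep`.** Run Algorithm 1. Each simulation draws $X^*\sim\mathrm{Multinomial}(n,(a_ib_j))$. If $X^*$ is not adequate, record an exceedance. Otherwise:
>
> - *Bootstrap version:* record an exceedance if $\hat Q(X^*)\ge\hat Q(x)$.
> - *Permutation version:* draw an independent uniform permutation $\sigma$, and record an exceedance if $\hat Q(x^\sigma)\ge\hat Q(x)$.

If $x$ has an empty row or column, every $X^*$ is inadequate and $\hat Q$ is never evaluated. The bootstrap version is `MCIndep` without noise and with a different rule of thumb. That test stops as soon as a denoised observed or simulated table has a cell below $5$.

### 6.1 Tables with Estimated Parameters

**Lemma 6.1.** If all fitted counts of $x$ are at least $m$ and $\sigma$ is uniform, then $X=x^\sigma$ is $(m,\nu)$-regular with $\nu=(r_1-1)(r_2-1)$.

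*Proof.* The cells are hypergeometric with means $m_{ij}$, and every hypergeometric law is that of a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). A cell with $a_i,b_j\le1/2$ has variance at least $m_{ij}/4$.

Choose two records independently and uniformly, and swap their column labels. This gives an exchangeable pair. If the records lie in cells $(I,J)$ and $(I',J')$, then
$$D=e_{IJ'}+e_{I'J}-e_{IJ}-e_{I'J'}.$$
With $\lambda=n/2$, equation (3) holds. Counting the pairs that change a given cell gives
$$\mathcal ED_{ij}^2=\frac{X_{ij}(n-x_{i\cdot}-x_{\cdot j}+X_{ij})+(x_{i\cdot}-X_{ij})(x_{\cdot j}-X_{ij})}{n}.$$
After division by $m_{ij}$, this equals
$$2(1-a_i)(1-b_j)+(1-2a_i)(1-2b_j)y_{ij}+2m_{ij}y_{ij}^2/n.$$
Summing gives (4) with $w_{ij}=(1-2a_i)(1-2b_j)$ and $\beta=1/n$.

The upper bound in (5) is the Cauchy–Schwarz inequality for the four terms of $y\cdot D$. For the lower bound, condition on $X$ and note that $\sum_ia_iy_{ij}=\sum_jb_jy_{ij}=0$. So $H=y_{IJ'}+y_{I'J}$ has mean zero given either chosen record, and is orthogonal to $y_{IJ}+y_{I'J'}$. Therefore
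$$\mathbb E[(y\cdot D)^2\mid X]\ge\mathbb E[H^2\mid X]=\frac{2Q}n+2\sum_{i,i'}a_ia_{i'}\Big(\sum_jb_jy_{ij}y_{i'j}\Big)^2\ge\frac{2Q}n.\qquad∎$$

One record changes both the observed statistic and the model used for simulation. The next two lemmas bound these effects.

**Lemma 6.2.** If $x,x'$ differ in at most $J$ records and all their fitted counts are at least $m/4$, then $|\hat T(x)-\hat T(x')|\le6J/\sqrt m$.

*Proof.* Along the segment from $x$ to $x'$, each fitted count is log-concave, so it stays at least $m/4$. Write
$$\hat Q=n\sum_{i,j}\frac{x_{ij}^2}{x_{i\cdot}x_{\cdot j}}-n.$$
Treating $n$ as a constant, the partial derivative in $x_{ij}$ is
$$2y_{ij}-Q_{i\cdot}/x_{i\cdot}-Q_{\cdot j}/x_{\cdot j},$$
where $Q_{i\cdot}$ and $Q_{\cdot j}$ are the contributions of row $i$ and column $j$ to $\hat Q$.

With $\Delta=2/\sqrt m$, we have $|y_{ij}|\le\Delta\hat T$. Also $0\le Q_{i\cdot}\le\min\{\hat T^2,\Delta^2x_{i\cdot}^2\}$, so $Q_{i\cdot}/x_{i\cdot}\le\Delta\hat T$, and likewise for columns. Every partial derivative thus lies in $[-4\Delta\hat T,2\Delta\hat T]$. The derivative of $\hat Q$ along the segment is at most $6J\Delta\hat T$ in absolute value, so $\hat T$ changes by at most $3J\Delta$. ∎

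**Lemma 6.3.** Let $x,x'$ be neighbors with all fitted counts at least $m/4$, where $m\ge4$, and let $e^{-m/4}\le\eta<0.99$. Let $P,P'$ be the laws of $(X^*,\sigma)$ on these two inputs. For every event $E$,
$$\Lambda_\eta(P'(E))\ge\Lambda_\eta(P(E))-8/\sqrt m.$$

*Proof.* All margins are at least $R=m/2$. For $1\le\theta\le R\le z$,
$$z\big((1\pm1/z)^\theta-1\big)\le\pm\theta+\theta^2/R.$$
Either the row margins agree, or one rises by $1$ and another falls by $1$. The same holds for columns. Hence
$$\mathbb E_P\Big(\frac{dP'}{dP}\Big)^\theta=\Big(\sum_ia_i(a_i'/a_i)^\theta\Big)^n\Big(\sum_jb_j(b_j'/b_j)^\theta\Big)^n\le e^{4\theta^2/R}.$$
Put $s=\max\{P(E),\eta\}$ and $\theta=\Lambda(s)\sqrt R\in[1,R]$. By Hölder's inequality,
$$P'(E)\le s^{1-1/\theta}e^{4\theta/R}\le s\,e^{5\Lambda(s)/\sqrt R}.$$
The last bound also holds for $s'=\max\{P'(E),\eta\}$. Thus $\Lambda(s')^2\ge\Lambda(s)^2-5\Lambda(s)/\sqrt R$, which implies $\Lambda(s')\ge\Lambda(s)-5/\sqrt R$. Clamping at $0.99$ preserves this inequality. ∎

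### 6.2 Monte Carlo Test: `SimIndep`

**Theorem 6.4.** Let $\ell\le h\le k/2$ and $m\ge Cm^*$. Both versions of `SimIndep` are $(\epsilon,\delta)$-differentially private, for all $n,r_1,r_2$ and with no restriction on the input table.

*Proof.* Put $\eta=e^{-c_*m/4}$. As in Theorem 5.5, it suffices to show that $\pi$ is $(O(1/\sqrt m),\eta)$-stable. Let $x,x'$ be neighbors.

Suppose first that one of them has a fitted count below $m/4$. One record changes a fitted count by at most $2$, so this count is at most $m/3$ in both tables. The corresponding fitted count of $X^*$ is $1/n$ times a product of two independent binomial variables. On input $x$, its mean is $m_{ij}$ and its variance is at most
$$x_{i\cdot}x_{\cdot j}(x_{i\cdot}+x_{\cdot j}+1)/n^2\le3m_{ij}\le m.$$
By Chebyshev's inequality, $X^*$ is adequate with probability at most $9/(4m)<0.01$. The same holds on $x'$. So $\pi(x)$ and $\pi(x')$ are both clamped to $0.99$.

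Now suppose that all fitted counts of both tables are at least $m/4$. Let $S_x(t)$ be the exceedance probability on input $x$ when the observed value $\hat T(x)$ is replaced by $t$. Thus $\pi(x)=S_x(\hat T(x))$.

In either version, $S_x$ is a mixture as in Corollary 5.3, with $m/4$ in place of $m$. For the permutation version, this follows from Lemma 6.1 and the independence of $\sigma$ and $X^*$. For the bootstrap version, condition on the margins of $X^*$. They determine adequacy, and given them, $X^*$ has the law of a uniformly permuted table.

Let $E$ be the set of pairs $(X^*,\sigma)$ that count as exceedances on input $x'$, so that $\pi(x')=P'(E)$. For each $\sigma$, the tables $x^\sigma$ and $(x')^\sigma$ differ in at most two records. By Lemma 6.2, in either version,
$$P(E)\le S_x\big(\hat T(x)-18/\sqrt m\big).$$
Lemma 6.3 and a bounded number of applications of Corollary 5.3 now give
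$$\Lambda_\eta(\pi(x'))\ge\Lambda_\eta(P(E))-8/\sqrt m\ge\Lambda_\eta(\pi(x))-O(1/\sqrt m).$$
Exchanging $x$ and $x'$ completes the proof. ∎

## 7 Significance Results

Since no noise is added, the classical calibration needs no correction. We include the argument of Besag and Clifford for completeness.

**Proposition 7.1.** Under the null hypothesis, the output of `SimGOF`, and that of the permutation version of `SimIndep`, is at most $\alpha$ with probability at most $\alpha$. This holds for every $n$ and $\alpha$.

*Proof.* For `SimGOF`, $\pi$ is the exact p-value. For the permutation version, $\pi$ is at least the exact conditional p-value. In both cases $\Pr[\pi(X)\le s]\le s$.

Represent the exceedances as $\mathbf 1\{U_j\le\pi(X)\}$ with independent uniform $U_j$. The output is nondecreasing in $\pi(X)$, so it suffices to replace $\pi(X)$ by a further uniform variable $U_0$. The rank of $U_0$ among any initial segment $U_0,\dots,U_j$ is uniform. Hence $\Pr[\hat p\le h/j]=h/j$ for $h\le j\le k$, and $\Pr[\hat p\le j/(k+1)]=j/(k+1)$ for $1\le j\le h$. These are all the possible values of $\hat p$, and censoring only increases the output. ∎

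We make no finite-sample significance claim for the bootstrap version.

## 8 Power Results

Let $P_{\mathrm{ex}}(x)$ be the exact p-value, taken conditionally on the margins in the case of independence.

**Proposition 8.1.** For every distribution of the data and every $0<v<1$, the decision of `SimGOF` rejects with probability at least
$$\Pr\big[P_{\mathrm{ex}}(X)\le(1-v)h/k\big]-e^{-v^2h/2}.$$
The same bound holds for the permutation version of `SimIndep` after subtracting
$$\Pr[\text{some fitted count of }X\text{ is below }2m]+k(r_1+r_2)e^{-m/6}.$$

*Proof.* The first claim is the bound on $\Pr[Z\ge h]$ in Section 3, applied conditionally on the data.

For the second, suppose that all fitted counts of $x$ are at least $2m$. Then all margins are at least $4m$. A simulated table can be inadequate only if some margin falls below $1/\sqrt2$ times its mean. For each margin this has probability at most $e^{-m/6}$. Unless this happens in one of the $k$ simulations, the algorithm agrees with the ordinary Monte Carlo permutation test, to which the first argument applies. ∎

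For example, fix the table dimensions, a null distribution with positive cell probabilities, $\epsilon$ and $\alpha<1/2$. Take $\delta=n^{-2}$, $k=\lfloor\sqrt n\rfloor$ and $h=\lfloor\alpha(k+1)\rfloor$, and use the threshold $Cm^*$ in `SimIndep`. Then $m^*=O(\sqrt n\log n)$, so both tests are private for large $n$. With $v=h^{-1/3}$, the error terms vanish under alternatives at distance $O(n^{-1/2})$ from the null. The tests therefore lose none of the limiting local power of Pearson's test.

## 9 Conclusion

The simulations in a Monte Carlo chi-squared test can supply all the randomness that differential privacy requires. For goodness of fit, the required smallest expected count has order $h\log(ek/h)\log(1/\delta)/\epsilon^2$, whatever the number of cells. For independence, the same order suffices once a minimum-count rule is imposed on the simulated tables. The number of simulations is thus a privacy parameter: at a fixed level, simulating more makes the test more accurate and less private.

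The finite-sample constants are absolute, but we have not computed them, and explicit values would be needed to deploy those bounds. The lower bound and the exact limiting curve are proved only for goodness of fit.
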